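# The Price of Skipping Updates in Adaptive Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much an online Passive-Aggressive (PA) learner must lose when it is trained on a random part of its stream. The question comes from NN-APA(m), a method for non-negative matrix factorization that skips updates of its trailing experts, yet is meant to match the best fully trained expert. We measure regret against the loss that the same algorithm actually incurs when trained on every example. Known dynamic regret bounds give $\tilde O(T^{3/4})$, and we determine the true rates.

(i) If each example is skipped with probability $p$, the minimax regret against first-order PA with a small aggressiveness parameter $C$ is $(1+o(1))\frac{\sqrt p}{1-\sqrt p}CT$ on adaptive streams. It is attained by giving the retained examples weight $1/(1-\sqrt p)$. The usual unbiased weight $1/(1-p)$ can have linear regret, and so can NN-APA(m).

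(ii) Against adaptive PA, whose metric grows only in rounds of positive loss, the minimax regret on oblivious streams is $\tilde\Theta(T^{5/8})$ for every fixed rank $k\ge2$. If the metric grows in every round, the regret drops to $O(\sqrt T)$.

**CCS Concepts:** Theory of computation → Online learning algorithms; Regret bounds

**Keywords:** Passive-Aggressive Learning, Stochastic Updating, Importance Weighting, Adaptive Regularization

## 1. INTRODUCTION

Passive-Aggressive learning [8] offers a simple way to fit a non-negative matrix factorization to a stream of ratings. The first-order method NN-PA [3] was extended by Liu, Hoi, Zhao, Sun and Lim [17] in two steps. Their NN-APA takes each PA step in an AdaGrad metric [9]. Their NN-APA(m) combines several copies of NN-APA by the Hedge algorithm, and saves time by updating a copy with a probability that decreases as it falls behind. From the Hedge regret bound, they conclude that the combination approaches NN-APA with the best parameter setting.

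The Hedge bound, however, compares the combination with the experts *as they were actually trained*. An expert that misses updates follows a different trajectory from the one it would have followed alone. A static regret bound does not close this gap, because on a drifting stream a PA learner can beat every fixed model by a linear amount. We therefore ask: *how closely can a learner that skips examples match the loss of its fully trained counterpart, and how should it use the examples it keeps?*

Table 1 gives the answer. When the metric does not depend on the labels, the learner should deliberately overweight the retained examples. For NN-PA this is optimal among all learners, including the leading constant. For NN-APA a new obstacle appears. One missed label can change which later rounds are passive, which changes the metric, which in turn moves the model by a constant distance. This effect costs $T^{5/8}$, up to logarithmic factors.

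| Fully trained algorithm | From dynamic regret [18, 19] | This paper |
|---|---|---|
| NN-PA, $C=T^{-1/2}$ | $O(T^{3/4})$ | $(1+o(1))\frac{\sqrt p}{1-\sqrt p}\sqrt T$, minimax on adaptive streams |
| NN-APA with a metric that grows in every round | $\tilde O(T^{3/4})$ | $O(\sqrt T)$ |
| NN-APA, $k\ge2$ | $\tilde O(T^{3/4})$ | $\tilde\Theta(T^{5/8})$, minimax on oblivious streams |

**Table 1: Regret when each example is skipped with a fixed probability $p$.**

Section 2 formulates the problem, and Section 3 presents two algorithms. Section 4 states their regret bounds and the matching lower bounds. Section 5 shows that the existing schemes fail. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendices.

## 2. PROBLEM FORMULATION

We first define the regret, and then recall the scheme that motivates it.

### 2.1 Problem Settings

As in the analysis of [17], we follow one factor vector, treat the opposite factors as inputs, and use the PA-I update. Round $t$ has an input $x_t\in\mathbb R_+^k$ with $\|x_t\|\le1$ and a label $y_t\in[0,D]$. Models lie in $W=[0,B]^k$ and start at the all-ones vector $\mathbf 1$. Here $B\ge2$ and $D=B\sqrt k$. The box takes the place of the trajectory diameter in the bound of [17].

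For a fixed $\epsilon\in[0,1/4]$, the loss is $\ell(z,y)=(|z-y|-\epsilon)_+$. We write $\ell_t(w)=\ell(x_t^\top w,y_t)$. For a positive diagonal matrix $G$, the PA step of strength $\alpha\ge0$ on the current example is

$$P^G_\alpha(w)=w+\tau\,\mathrm{sgn}(y_t-x_t^\top w)\,G^{-1}x_t,\qquad \tau=\min\Big\{\alpha,\frac{\ell_t(w)}{\|x_t\|^2_{G^{-1}}}\Big\}.$$

It is the identity if $x_t=0$. Let $\Pi$ denote clipping to $W$. The fully trained learner, which we call the *reference*, is

$$u_{t+1}=\Pi\big(P^{G_t}_C(u_t)\big).$$

Round $t$ is *active* if $\ell_t(u_t)>0$ and *passive* otherwise. We consider three metrics.

- **Fixed:** $G_t=I$. This is NN-PA.
- **Gated:** $G_t^2=\delta I+\sum_j\mathrm{diag}(x_jx_j^\top)$, where $\delta>0$ and the sum runs over the active rounds $j\le t$. This is diagonal NN-APA as specified in [17, Algorithm 1].
- **Ungated:** the same sum runs over all rounds $j\le t$.

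A *lazy learner* sees $x_t$ and predicts $\hat y_t$. An independent coin $Z_t\sim\mathrm{Bernoulli}(q)$ is then drawn, and the learner sees $y_t$ only if $Z_t=1$. We put $p=1-q\in(0,1)$. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\big[\ell(\hat y_t,y_t)-\ell_t(u_t)\big].$$

A stream is *oblivious* if it is fixed in advance, and *adaptive* if each example may depend on the earlier coins. Unless stated otherwise, $k,B,C,\delta,p$ are constants in asymptotic statements.

### 2.2 The NN-APA(m) Method: Revisited

NN-APA(m) maintains a set $\mathcal S$ of experts. Each has its own rank, its own $C$ and its own factors, and hence its own inputs. The prediction is the average of the experts' predictions under weights $\omega_s^t$. After each round, every weight is multiplied by $\beta^{\text{loss}}$ and the weights are normalized. Expert $s$ performs its NN-APA update with probability

$$q_s^t=(1-\rho)\frac{\omega_s^t}{\max_r\omega_r^t}+\rho,\qquad \rho\in(0,1).\tag{1}$$

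An expert that is far behind is thus essentially a lazy learner with $q=\rho$.

For convex losses in $[0,D]$ and $\beta=\exp(-D^{-1}\sqrt{8\ln|\mathcal S|/T})$, the loss of the weighted average exceeds that of any expert, as trained, by at most

$$D\sqrt{(T/2)\ln|\mathcal S|}\tag{2}$$

on every sequence [6, Theorem 2.2]. What remains to be controlled is $R_T$ for each expert.

## 3. THE PROPOSED METHODS

We first treat metrics that a lazy learner can compute, and then the gated metric, which depends on labels it has not seen.

### 3.1 Overweighted PA Learning

The design rests on a comparison between two PA steps of different strengths.

**LEMMA 1.** *For all $w,u\in\mathbb R^k$ and $\alpha,\alpha'\ge0$,*

$$\|P^G_\alpha(w)-P^G_{\alpha'}(u)\|_G^2\le\|w-u\|_G^2-2(\alpha-\alpha')[\ell_t(w)-\ell_t(u)]+(\alpha-\alpha')^2\|x_t\|^2_{G^{-1}}.$$

*The inequality remains true if both points on the left are clipped to $W$.*

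Let $\alpha'=C$, and let $\alpha$ be the random strength used by the lazy learner. Unbiased weighting makes $\mathbb E\alpha=C$, so the difference of losses drops out of the inequality and is left uncontrolled. If instead $\mathbb E\alpha>C$, then any excess loss pulls the learner toward the reference. Algorithm 1 uses the excess strength that best balances this pull against the last term.

> **Algorithm 1: Overweighted PA**
>
> **Input:** $C$; a fixed or ungated metric; update probabilities $q_t\ge1-p$
>
> Set $w_1=\mathbf 1$. For $t=1,\dots,T$:
> 1. Receive $x_t$, update the accumulator of $G_t$, and predict $x_t^\top w_t$.
> 2. Draw $Z_t\sim\mathrm{Bernoulli}(q_t)$ and set $\alpha_t=(1+\sqrt p)\,CZ_t/q_t$.
> 3. Set $w_{t+1}=\Pi(P^{G_t}_{\alpha_t}(w_t))$, which equals $w_t$ if $Z_t=0$.

**Remark.** When $q_t=1-p$, a retained example has weight $1/(1-\sqrt p)$. If half of the examples are skipped, the others count about $3.41$ times each.

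### 3.2 Learning with an Unknown Metric

For the gated metric, we guess the whole sequence of metrics. Put $\gamma=T^{-1/4}$. Let $\mathcal F$ be the set of non-decreasing sequences $A_1\preceq\dots\preceq A_T$ of diagonal matrices whose diagonal entries have the form $\sqrt\delta(1+\gamma)^j$, with $j=0,1,\dots$, and are at most $(1+\gamma)\sqrt{\delta+T}$.

A good guess is not sufficient. A coordinate that is rarely active has a large step size, and overweighted PA may then lose too much in passive rounds. We therefore use it only to propose an interval, and choose a point of the interval by an algorithm for *metrical task systems* (MTS). Such an algorithm receives costs $c_t\ge0$ on a finite metric space, moves to a state $v_t$, and pays $c_t(v_t)+\mathrm{dist}(v_{t-1},v_t)$.

**FACT 1.** *On every $n$-point metric space of diameter at most $D$, some randomized online algorithm has expected total cost $O(\log^3n)(\mathrm{OPT}+D)$ on every fixed cost sequence. Here OPT is the least total cost of any state sequence.*

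This is [5, Theorem 1.2], combined with the random tree embeddings of depth and distortion $O(\log n)$ recalled there; see also [10]. We apply it to a grid in $W$ with $O(T^k)$ points that comes within $1/T$ of every point of $W$.

> **Algorithm 2: Lazy learning against the gated metric**
>
> Set $\kappa=1+T^{1/8}$ and $\alpha=\kappa C/q$. For each $(A_t)\in\mathcal F$, run an expert with its own model $w_t$ and MTS state $v_{t-1}$. In round $t$, this expert does the following.
> 1. Form $I_t=[x_t^\top w_t-b_t,\ x_t^\top w_t+b_t]$, where $b_t=\alpha\|x_t\|^2_{A_t^{-1}}$.
> 2. Predict $\mathrm{clip}_{I_t}(x_t^\top v_{t-1})$.
> 3. Set $w_{t+1}=\Pi(P^{A_t}_{\alpha Z_t}(w_t))$.
> 4. Give the MTS algorithm the cost $Z_tc_t$, where $c_t(v)=\ell(\mathrm{clip}_{I_t}(x_t^\top v),y_t)-\min_{z\in I_t}\ell(z,y_t)$.
>
> Combine the experts by Hedge, using the losses $Z_t\,\ell(\cdot,y_t)$.

**Remark.** Algorithm 2 is not computationally efficient. Its purpose is to determine the minimax rate.

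## 4. REGRET ANALYSIS

Write $\Lambda=\sqrt p/(1-\sqrt p)$. We begin with the guarantee for Algorithm 1.

**THEOREM 1.** *Let the probabilities $q_t\ge1-p$ depend arbitrarily on the past. On every adaptive stream, Algorithm 1 satisfies*

$$R_T\le\Lambda CT\qquad\text{(fixed metric)},$$

$$R_T\le\Big(\frac{B^2}{2C\sqrt p}+2\Lambda C\Big)\,\mathbb E\,\mathrm{tr}(G_T)=O(\sqrt T)\qquad\text{(ungated metric)}.$$

**Remark.** This repairs NN-APA(m) without changing the sampling rule (1). Let each expert run Algorithm 1 with $p=1-\rho$. Adding (2) to Theorem 1 gives regret $O(\sqrt{T\ln|\mathcal S|})$ against the best fully trained ungated expert, for $|\mathcal S|\ge2$. On a stream without passive rounds, an ungated expert coincides with NN-APA.

The first bound of Theorem 1 cannot be improved, even in its constant.

**THEOREM 2.** *Consider the fixed metric and any $k\ge1$. Let $C\to0$ as $T\to\infty$. For every lazy learner there is an adaptive stream with $R_T\ge(\Lambda-o(1))\,CT$, where the $o(1)$ term does not depend on the learner.*

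The adversary makes each block of labels depend on the *skipped* labels of the previous block. The learner sees pure noise, while the reference profits from a trend whose correlation between consecutive blocks is $\sqrt p$.

For NN-APA itself the rate is different.

**THEOREM 3.** *Consider the gated metric and $k\ge2$. For every lazy learner there is an oblivious stream with $R_T=\Omega(T^{5/8})$, where the constant does not depend on the learner.*

**THEOREM 4.** *For the gated metric, Algorithm 2 has $R_T=O(T^{5/8}\log^3T)$ on every oblivious stream.*

**Remark.** The exponent arises as follows. In $L$ rounds, one missed label can be made to alter the metric by a relative amount $L/T$. The model can travel a distance $L/\sqrt T$ in that time, so its position becomes uncertain by $L^2/T^{3/2}$. This is a constant when $L=T^{3/4}$. A constant uncertainty costs $\sqrt L$, and the process can be repeated $T/L$ times, for a total of $T^{5/8}$.

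The proof of Theorem 3 lets the learner see all but $O(T^{1/4})$ designated labels. In Theorems 2 and 3 the reference is never clipped, so both also hold on the whole non-negative orthant.

The proofs are in Appendices A to D.

## 5. WORST-CASE EVALUATION OF EXISTING SCHEMES

Our claims concern the worst case, so we evaluate the two natural baselines on explicit streams instead of datasets. In this section $\epsilon=0$.

### 5.1 Unweighted Updates

**THEOREM 5.** *Fix $\rho\in(0,1)$, and let $\ln(1/\beta)=\Omega(T^{-1/2})$. There is an oblivious stream with two rank-one experts on which NN-APA(m) has expected loss $\Omega(T)$, while one of the experts, fully trained, has loss $O(T^{2/3})$.*

The condition on $\beta$ covers both a constant value and the tuning in (2). The cause is simple: a trailing expert moves too slowly to follow a label that it could follow if fully trained.

### 5.2 Unbiased Importance Weights

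The standard remedy is to use strength $C/q$ on retained examples. This restores the expected speed, but it does not restore the loss.

**THEOREM 6.** *Consider the fixed metric with $k=2$ and $C=T^{-1/2}$. For every $q\in(0,1)$, the learner $w_{t+1}=\Pi(P^I_{CZ_t/q}(w_t))$ has $R_T=\Omega(T)$ on some oblivious stream.*

Sampling noise opens a constant gap between the learner and the reference. The stream then steers this gap so that the learner is, on average, behind. On the same stream, Algorithm 1 has regret at most $\Lambda\sqrt T$. The proofs are in Appendices E and F.

## 6. RELATED WORK

Updating experts with probabilities tied to their weights goes back at least to online multiple kernel classification [12]. Label-efficient prediction [7] and active data procurement [1] use unbiased weights to compete with a fixed comparator. Latypov et al. [16] manage learning experts under a training budget and obtain matching upper and lower bounds. Their data are i.i.d., and their benchmark is the best fixed model. None of these guarantees concerns the trajectory of a fully trained learner.

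The closest applicable results are dynamic regret bounds [18, 19]. With unbiased gradient estimates they give $O(\sqrt{T(1+P_T)/q})$ against any comparator of path length $P_T$, and the dependence on $T$ and $P_T$ is optimal over all such comparators [18]. Our references have $P_T=\tilde O(\sqrt T)$, which yields the middle column of Table 1.

Hall and Willett [11] follow a gradient step by a known non-expansive map, and obtain $O(\sqrt T)$ regret against the trajectories of that map. Their idea is close to Lemma 1, and they also combine experts over a cover of unknown dynamics, as Algorithm 2 does. They require the map in every round, whereas here it is unknown whenever a label is skipped.

Several other ingredients have precedents. That two PA steps compose into one is the invariance property of Karampatziakis and Langford [13], and Lemma 1 is a form of the evolution variational inequality for gradient flows [2]. The adversary of Theorem 2 resembles Kyle's insider [15], whose informed trades look like noise. Rotating a vector almost without loss by many small projections is a classical device; see [14]. The link between MTS and online prediction is developed in [4]. To our knowledge, the weight $1/(1-\sqrt p)$, its minimax optimality and the exponent $5/8$ are new.

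## 7. CONCLUSIONS

We determined the cost of skipping updates in PA learning, measured against the fully trained learner. Unweighted and unbiased updates can both have linear regret, while a specific overweighting is asymptotically minimax for NN-PA. The rule that the metric of NN-APA ignores passive rounds raises the minimax regret to $\tilde\Theta(T^{5/8})$. Dropping that rule and overweighting the updates gives a multi-expert method that provably matches its best fully trained expert.

Like the analysis in [17], ours treats the opposite factors as given. The coupled dynamics of both factors, an efficient algorithm with regret $\tilde O(T^{5/8})$, and the sharp constant for oblivious streams remain open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**PROOF OF LEMMA 1.** Put $\chi=\|x_t\|^2_{G^{-1}}$ and $r=\ell_t(w)-\ell_t(u)$. The case $x_t=0$ is trivial. First let $\alpha'=0$. The step follows a negative subgradient at $w$, so

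$$\|P^G_\alpha(w)-u\|_G^2-\|w-u\|_G^2\le-2\tau r+\tau^2\chi .$$

If $\tau=\alpha$, this is the claim. Otherwise $r\le\ell_t(w)=\tau\chi$, and the right side is at most $-2\alpha r+(2\alpha\tau-\tau^2)\chi\le-2\alpha r+\alpha^2\chi$.

In general we may assume $\alpha\ge\alpha'$, by symmetry. A PA step moves in a straight line toward the set of zero loss and stops there, so $P^G_\alpha=P^G_{\alpha'}\circ P^G_{\alpha-\alpha'}$. The map $P^G_{\alpha'}$ is the proximal map of $\alpha'\ell_t$ in the $G$-norm, and hence is non-expansive. The left side of the lemma is therefore at most $\|P^G_{\alpha-\alpha'}(w)-u\|_G^2$, and the first case applies. Clipping is non-expansive in every diagonal norm. □

We use the standard AdaGrad estimates [9]. With sums taken over the rounds that contribute to the metric,

$$\sum\|x_t\|^2_{G_t^{-1}}\le2\,\mathrm{tr}(G_T)\le2\sqrt{k(k\delta+T)},\qquad \sum\|G_t^{-1}x_t\|^2\le k\ln(1+T/\delta).\tag{3}$$

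Let $d_t=w_t-u_t$. Then $d_1=0$ and $\|d_t\|_\infty\le B$. So for non-decreasing positive diagonal matrices $A_t$,

$$\sum_{t=1}^T\big(\|d_t\|^2_{A_t}-\|d_{t+1}\|^2_{A_t}\big)\le B^2\,\mathrm{tr}(A_T-A_1).\tag{4}$$

**PROOF OF THEOREM 1.** Let $\mathbb E_t$ denote expectation given everything that precedes $Z_t$. Then $\mathbb E_t[\alpha_t-C]=\sqrt p\,C$, and

$$\mathbb E_t(\alpha_t-C)^2\le C^2\Big(\frac{(1+\sqrt p)^2}{1-p}-2(1+\sqrt p)+1\Big)=\frac{2pC^2}{1-\sqrt p}.$$

Apply Lemma 1 with strengths $\alpha_t$ and $C$, take $\mathbb E_t$, and divide by $2\sqrt p\,C$. This gives

$$\ell_t(w_t)-\ell_t(u_t)\le\frac{\|d_t\|^2_{G_t}-\mathbb E_t\|d_{t+1}\|^2_{G_t}}{2\sqrt p\,C}+\Lambda C\|x_t\|^2_{G_t^{-1}}.$$

Sum over $t$ and use (4), whose right side vanishes for the fixed metric. For the ungated metric, also use (3). □

## Appendix B: Proof of Theorem 2

We use one coordinate, with $x_t=1$. Fix integers $m,n$ and put $M=mn$. Assume $T$ is so large that $CM\le1/2$. The stream consists of independent, identically constructed episodes, each starting with $u=1$.

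**One episode.** We generate signs $g_1,\dots,g_M$, with partial sums $S_i$. The $i$-th label is $1+g_i(\epsilon+CM)$. By induction, the reference is at $1+CS_{i-1}$, has loss $C(M-g_iS_{i-1})\ge C$, and moves by $Cg_i$. We then spend $|S_M|$ rounds leading it back to $1$, with labels at distance $\epsilon+C$ from it. It loses $C$ in each of these rounds.

Each sign will be fair given the learner's observations, even if the learner is also told the start time of the episode and everything before it. The learner's expected loss in such a round is at least $CM$. Since $\sum_ig_iS_{i-1}=(S_M^2-M)/2$, the renewal-reward theorem gives

$$\frac{R_T}{CT}\ge\frac{(\mathbb ES_M^2-M)/2-\mathbb E|S_M|}{M+\mathbb E|S_M|}-o(1).\tag{5}$$

The error term is uniform, because episodes have length at most $2M$ and the law of the signs depends on neither $C$ nor the learner.

**The signs.** They come in $m$ blocks of length $n$. Let $X_j$ be the sum of block $j$. Let $\mathcal V_j$ consist of the coins and the revealed signs of the first $j$ blocks. We maintain the property that block $j$ is uniform on $\{\pm1\}^n$ and independent of $\mathcal V_{j-1}$. This implies the fairness used above.

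Draw the first block uniformly. After block $j$, let $N_j$ be the number of its skipped signs and $H_j$ their sum. Given $\mathcal V_j$, the variable $H_j$ is a sum of $N_j$ independent fair signs.

Let $Q_N$ be the quantile function of a sum of $N$ fair signs. Draw $U_j$ uniformly from the subinterval of $[0,1]$ on which $Q_{N_j}$ equals $H_j$. Then $U_j$ is uniform on $[0,1]$ and independent of $\mathcal V_j$. Draw block $j+1$ uniformly among the sign vectors with sum $Q_n(U_j)$. This preserves the property.

**Their correlation.** By the central limit theorem and equality of second moments, $Q_N/\sqrt N$ converges in $L^2[0,1]$ to the standard normal quantile function. Moreover, $N_j$ is binomial with parameters $(n,p)$ and is independent of $U_j$. Hence, as $n\to\infty$,

$$\mathbb E\Big(\frac{X_{j+1}}{\sqrt n}-\frac{H_j}{\sqrt{pn}}\Big)^2\to0 .$$

The coins of block $j$ are independent of the signs of blocks $1,\dots,j$. Thus $\mathbb E[X_iH_j]=p\,\mathbb E[X_iX_j]$ for $i\le j$. Since $\mathbb EX_i^2=n$, the Cauchy–Schwarz inequality and induction give $\mathbb E[X_iX_j]/n\to p^{(j-i)/2}$.

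Also, $\mathbb E|S_M|\le m\sqrt n=o(M)$. As $n\to\infty$, the fraction in (5) therefore tends to

$$\frac1m\sum_{1\le i<j\le m}p^{(j-i)/2}.$$

This tends to $\sum_{l\ge1}p^{l/2}=\Lambda$ as $m\to\infty$. □

## Appendix C: Proof of Theorem 3

We use two coordinates and take $T$ large. Set

$$n=\lceil\sqrt T/C\rceil,\qquad h=\frac1{8n},\qquad\Delta=\frac{\pi}{16n},$$

and let $L$ be an odd integer nearest to $T^{3/4}$. For $\theta\in[0,\pi/2]$, let $x(\theta)=(\sin\theta,\cos\theta)$ and $e(\theta)=(\cos\theta,-\sin\theta)$.

Suppose that the models under consideration lie weakly on one side of a line $x^\top w=z$, where $\|x\|=1$. To *present the line* means to give the input $x$ with the label $z+\epsilon$ or $z-\epsilon$, chosen so that each model's loss equals its distance from the line. A model on the line is passive. A model at a distance in $(0,h]$ is active and is projected $G_t$-orthogonally onto the line. Indeed, $G_t\preceq\sqrt{2T}I$ and $h\sqrt{2T}<C$, so the step is not capped.

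**Warm-up.** Present the lines $w_1=1+h$, $w_1=1$, $w_2=1+h$, $w_2=1$, in this order, $\lfloor T/8\rfloor$ times. The reference returns to $(1,1)$. From now on, the diagonal entries $H_1,H_2$ of $G_t^2$ lie in $[T/5,2T]$.

The rest of the stream consists of epochs, each starting at $(1,1)$. For each epoch, draw fresh fair bits $b_1,\dots,b_L\in\{0,1\}$ and let $\sigma$ be their majority. We follow both possible references: $(u,G)$ for $\sigma=0$ and $(u',G')$ for $\sigma=1$.

**Phase 1: the key.** Present $w_1=1+\sigma h$. Then $u'-u=h\,e(0)$.

Phases 2 and 3 use the same examples for both values of $\sigma$. They maintain $u'-u=a\,e(\theta)$ with $0<a\le1/2$, where the upper bound is verified below. Let $V=\|u'-u\|_{G'}$, so that $V=\Theta(aT^{1/4})$. There are two kinds of rounds.

A *turn* changes $\theta$ to $\theta'=\theta\pm\Delta$ and presents the line through $u$ with normal $x(\theta')$. Then $u$ is passive, while $u'$ is active, at distance $a\sin\Delta\le h$. The new $a$ is positive because $e(\theta)^\top G'e(\theta')>0$. By Pythagoras' theorem, the projection lowers $V^2$ by at most $a^2\Delta^2\sqrt{2T}\le4\Delta^2V^2$.

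A *shift* by $\zeta$, with $0<|\zeta|\le h$, presents the line $x(\theta)^\top w=x(\theta)^\top u+\zeta$. Both models are active. If $\theta\in\{0,\pi/2\}$, both move by $\zeta x(\theta)$, and $a$ is unchanged. If $\theta=\pi/4$, then $u$ moves by $\zeta\,[x(\theta)+\phi(G)e(\theta)]$, where

$$\phi(G)=\frac{G_{22}-G_{11}}{G_{22}+G_{11}}=\tanh\Big(\frac14\ln\frac{H_2}{H_1}\Big).$$

The same formula holds for $u'$ with $G'$, so $a$ increases by $\zeta\,[\phi(G')-\phi(G)]$.

**Phase 2: separating the metrics.** Make $2L$ turns, alternating between $\theta=\Delta$ and $\theta=0$. Only $G'$ grows. Afterwards, $H_2'-H_2\ge L$ and $H_1'-H_1\le1+L\Delta^2\le2$.

**Phase 3: separating the models.** Repeat the following cycle $J=\lfloor cL/n\rfloor$ times, where $c\le1/840$ is a positive constant chosen below.

1. Turn to $\theta=\pi/4$, and make $n$ shifts by $+h$.
2. Turn to $\theta=\pi/2$, and restore the first coordinate of $u$ to $1$ by $2n$ equal shifts.
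3. Turn to $\theta=0$, and restore the second coordinate of $u$ to $1$ by $2n$ equal shifts.

Step 1 raises each coordinate of $u$ by an amount in $(0,\sqrt2\,nh)$. So the restoring shifts are admissible, and $u$ stays in $[1,5/4]^2$. A cycle has $21n$ rounds, and the phase has at most $L/40$.

Every round that is active for $u$ is active for $u'$. Throughout the phase, therefore, $L\le H_2'-H_2\le3L$ and $0\le H_1'-H_1\le2+L/40$. It follows that

$$\frac{L}{4T}\le\frac L{2T}-\frac{2+L/40}{T/5}\le\ln\frac{H_2'}{H_1'}-\ln\frac{H_2}{H_1}\le\frac{15L}{T}.$$

The argument of $\tanh$ is bounded, so $\phi(G')-\phi(G)=\Theta(L/T)$ with absolute constants.

We now track $V$ through Phases 2 and 3. In each round, the growth of $G'$ multiplies $V$ by a factor in $[1,1+5/T]$. Each turn multiplies it by a further factor in $[1-4\Delta^2,1]$. There are at most $3L$ rounds and $\Delta^2=O(1/T)$, so any product of these factors is $1+o(1)$.

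Each of the $Jn$ shifts in step 1 adds $\Theta(h\cdot(L/T)\cdot T^{1/4})$ to $V$. Also,

$$JnhL/T=(1+o(1))\,cC/8 .$$

Hence $a=O(cC)$ at all times and $a=\Omega(cC)$ at the end, with absolute constants. Choose $c$ so that the upper bound is at most $1/2$. By induction over the rounds, no step is capped or clipped. The phase ends with $u=(1,1)$ and $u'=(1+a,1)$, where $a\ge a_0$ for a constant $a_0>0$.

**Phase 4: the test.** Give the input $(1,0)$ for $L$ rounds. The $i$-th label is $1-\epsilon$ if $b_i=0$ and $1+a+\epsilon$ if $b_i=1$. Put $\mu=\mathbb E|\sum_ib_i-L/2|=\Theta(\sqrt L)$. Expectations in this phase are conditional on the earlier epochs, which determine $a$.

The reference starts the phase at $u^*=(1+\sigma a,1)$. The fixed model $u^*$ loses $a$ on each minority bit and nothing on the others, so its expected loss is $a(L/2-\mu)$. Sum Lemma 1 over the phase, with strengths $C$ and $0$ and comparator $u^*$. During the phase $G_{11}$ grows by $O(L/\sqrt T)$, and $\sum\|x_t\|^2_{G_t^{-1}}=O(L/\sqrt T)$. So the expected loss of the reference is at most

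$$a(L/2-\mu)+O(L/\sqrt T).$$

For any prediction, the losses on the two possible labels sum to at least $a$. The coin of the key is independent of the bits, and there are two cases.

- If the key was skipped, $b_i$ is fair given the learner's observations. The learner's expected loss is at least $aL/2$.
- If the key was seen, give the learner $\sigma$ and $b_1,\dots,b_{i-1}$. Majority is monotone, so $b_i=\sigma$ has conditional probability at least $1/2$. The learner's expected loss is at least $a\sum_i\Pr(b_i\ne\sigma)=a(L/2-\mu)$.

The expected regret of the phase is therefore at least $p\,a_0\mu-O(L/\sqrt T)$.

**Phase 5: reset.** The first coordinate of the reference lies in $[1,3/2]$. Lead it back to $1$ by presenting $4n$ lines at spacing at most $h$.

**Total.** An epoch has at most $4L$ rounds, so $\lfloor T/(8L)\rfloor$ epochs fit. Fill any remaining rounds with $x_t=0$ and $y_t=0$. All labels lie in $[0,2]$. Outside Phase 4, the reference loses at most $h$ per round. Hence

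$$R_T\ge\Big\lfloor\frac T{8L}\Big\rfloor\Big(p\,a_0\mu-O(L/\sqrt T)\Big)-hT=\Omega(T^{5/8}).$$

The random stream is independent of the coins, so some fixed stream attains this bound. □

## Appendix D: Proof of Theorem 4

Fix the stream. This fixes $u_t$, $G_t$ and the active rounds. Rounding the entries of $G_t$ upward gives a member of $\mathcal F$ with $G_t\preceq A_t\preceq(1+\gamma)G_t$. We analyze its expert. Let $d_t=w_t-u_t$ and

$$m_t=\min_{z\in I_t}\ell(z,y_t)=(\ell_t(w_t)-b_t)_+ .$$

The expert's loss in round $t$ is $m_t+c_t(v_{t-1})$.

**Step 1: the intervals.** Consider a passive round, so that $u_{t+1}=u_t$ and $\ell_t(u_t)=0$. We claim that

$$\|d_{t+1}\|^2_{A_t}\le\|d_t\|^2_{A_t}-2\alpha Z_tm_t .$$

If $m_t>0$, this follows from Lemma 1 with $\alpha'=0$. If $m_t=0$, it holds because the PA step is non-expansive and fixes $u_t$. The expected decrease is thus at least $2\kappa Cm_t\ge2(\kappa-1)C[m_t-\ell_t(u_t)]$.

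In an active round, put $r_t=\ell_t(w_t)-\ell_t(u_t)$ and $\chi_t=\|x_t\|^2_{G_t^{-1}}$. Clipping only shortens each coordinate's move, so $\ell_t(w_{t+1})\le\ell_t(w_t)$. Apply Lemma 1 twice with $\alpha'=0$, first to the expert and then to the reference:

$$\|w_{t+1}-u_t\|^2_{A_t}-\|d_t\|^2_{A_t}\le-2\alpha Z_tr_t+\alpha^2Z_t\chi_t,$$

$$\|d_{t+1}\|^2_{G_t}-\|w_{t+1}-u_t\|^2_{G_t}\le2Cr_t+C^2\chi_t .$$

Replacing $G_t$ by $A_t$ on the left of the second inequality adds at most

$$2B\gamma\sum_iG_{t,ii}|u_{t+1,i}-u_{t,i}|\le2B\gamma C\|x_t\|_1\le2\gamma CD .$$

Add the two inequalities, take $\mathbb E_t$, and use $r_t\ge m_t-\ell_t(u_t)$. We obtain

$$2(\kappa-1)C[m_t-\ell_t(u_t)]\le\|d_t\|^2_{A_t}-\mathbb E_t\|d_{t+1}\|^2_{A_t}+(\kappa^2/q+1)C^2\chi_t+2\gamma CD .$$

The terms $\chi_t$ occur only in active rounds. So (3) and (4) give

$$\mathbb E\sum_t[m_t-\ell_t(u_t)]=O(\kappa\sqrt T+\gamma T/\kappa)=O(T^{5/8}).\tag{6}$$

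**Step 2: the point in the interval.** Each $c_t$ is 1-Lipschitz and takes values in $[0,2b_t]$. In a passive round, $x_t^\top u_t$ minimizes the convex function $\ell(\cdot,y_t)$. Its clipped value then minimizes that function on $I_t$, so $c_t(u_t)=0$. By (3) and the Cauchy–Schwarz inequality,

$$\sum_tc_t(u_t)\le2\alpha\sum_{t\text{ active}}\chi_t=O(T^{5/8}),\qquad\sum_t\|u_{t+1}-u_t\|\le C\sqrt{kT\ln(1+T/\delta)}.$$

Following the grid points nearest to $u_t$ shows that $\mathrm{OPT}=O(T^{5/8})$ for every outcome of the coins.

Given the coins, the costs $Z_tc_t$ do not depend on the randomness of the MTS algorithm, so Fact 1 applies. By the Lipschitz property, $Z_tc_t(v_{t-1})\le Z_tc_t(v_t)+\|v_t-v_{t-1}\|$. Since $Z_t$ is independent of $c_t(v_{t-1})$,

$$q\,\mathbb E\sum_tc_t(v_{t-1})=\mathbb E\sum_tZ_tc_t(v_{t-1})=O(T^{5/8}\log^3T).\tag{7}$$

**Step 3: the combination.** A member of $\mathcal F$ is determined by the times at which each diagonal entry first reaches each of $O(\gamma^{-1}\log T)$ levels. Thus $\ln|\mathcal F|=O(T^{1/4}\log^2T)$.

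By (2), Hedge has regret $O(T^{5/8}\log T)$ for the losses $Z_t\ell(\cdot,y_t)$. All predictions precede $Z_t$, so taking expectations and dividing by $q$ gives the same order for the true losses. Adding (6) and (7) completes the proof. □

## Appendix E: Proof of Theorem 5

Write $(x^{(1)},x^{(2)},y)$ for the inputs of the two experts and the label. The stream has three phases. Any remaining rounds are $(0,0,0)$.

**Phase 1.** Give $(1,0,1)$ for $\lceil T^{2/3}\rceil$ rounds. Neither model nor metric changes. Only expert 2 has positive loss, so $\omega_2/\omega_1=o(1)$ afterwards.

**Phase 2.** Give $(y_i,1,y_i)$ for $i=1,\dots,N$, where $N=\lfloor T/2\rfloor$. Starting from $y_0=1$, the label travels back and forth across $[1/2,1]$. Its $i$-th step is $\eta_i=C/\sqrt{\delta+i}$, shortened if needed to stop at an endpoint. Call one crossing a *leg*. Since $\eta_i\to0$, the number $J$ of complete legs satisfies $J/2=(2C+o(1))\sqrt N$.

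Fully trained, expert 2 is active in every round and lands on each label. Its loss in this phase is at most $\sum_i\eta_i=O(\sqrt T)$.

Expert 1 has zero loss, so NN-APA(m) trains expert 2 with probability at most $\rho+o(1)$ throughout the phase. The $j$-th nonzero update of expert 2 moves it by at most $C/\sqrt j$. By Jensen's inequality, its expected path length is at most

$$2C\sqrt{(\rho+o(1))N}=(\sqrt\rho+o(1))\,J/2 .$$

Let $\nu=(1-\sqrt\rho)/16$. Call a leg *good* if, for each of its two endpoints, it has a round in which the label is within $\nu$ of that endpoint and expert 2 loses at most $\nu$. On a good leg, the expert travels at least $1/2-4\nu$. The expected fraction of good legs is therefore at most $2\sqrt\rho/(1+\sqrt\rho)+o(1)$, which is below $1-2c_1$ for some constant $c_1>0$.

In expectation, then, at least $c_1J$ legs with index above $c_1J$ are not good. These legs start after $\Omega(T)$ rounds, so their steps are $O(T^{-1/2})$. Each of them has $\Omega(\sqrt T)$ rounds with loss above $\nu$. Hence the expected loss of expert 2 in this phase is at least $c_2T$, for some constant $c_2\in(0,1/4]$. That loss never exceeds $T$, so it is at least $c_2T/2$ with probability at least $c_2/2$.

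**Phase 3.** Give $(0,1,1)$ for $\lfloor c_2T/2\rfloor$ rounds. On the event just described, expert 1 keeps weight at least $1/2$ throughout. It predicts $0$, while expert 2 predicts at most $1$. So NN-APA(m) loses at least $1/2$ per round.

The fully trained expert 2 reaches $1$ within $O(\sqrt T)$ rounds. Its total loss over the three phases is $O(T^{2/3})$. □

## Appendix F: Proof of Theorem 6

Let $v=p/q$. We choose a large constant $K$ and then a small constant $\xi>0$. We use $x(\theta)$ and $e(\theta)$ from Appendix C, but now present a line $x^\top w=z$ by the example $(\xi x,\xi z)$. The reference moves toward the line by $\xi C$, and the learner by $\xi CZ_t/q$. Each stops if it reaches the line.

A *drive* of sign $\sigma=+1$ presents $w_1=0$, and a drive of sign $\sigma=-1$ presents $w_1=B$. Its regret is $\sigma\xi(w_{t,1}-u_{t,1})$. A *turn* presents a line through $u_t$, so its regret is non-negative.

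**The stream** has three stages, followed by null examples.

1. Make $2\lfloor T/8\rfloor$ drives with alternating signs.
2. Present the line $w_1=1-\xi Cn_0$ for $n_0=\lfloor\sqrt T\rfloor$ rounds.
3. Make as many complete *sweeps* as fit, starting from $\theta=0$.

To define a sweep, let $n=2\lceil K\sqrt T\rceil$ and $\Delta=\pi/(2n)\le1/(K\sqrt T)$. A sweep moves $\theta$ from one end of $[0,\pi/2]$ to the other in $n$ steps of size $\Delta$. Each step consists of a turn with normal $x(\theta)$, followed by a drive. The drive has sign $+1$ at the $n/2$ smaller angles and $-1$ at the others.

The reference returns to its position after each sweep. It stays within $O(K\xi)$ of $(1,1)$, and hence within $1/4$ if $\xi$ is small.

**The idealized learner.** First suppose that the learner is never clipped and never reaches the line of a drive. Write $w_t-u_t=\xi d_t$. The law of $(d_t)$ does not depend on $\xi$. Since $\mathbb E[CZ_t/q]=C$, Lemma 1, or direct computation in the case of a drive, gives

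$$\mathbb E_t\|d_{t+1}\|^2\le\|d_t\|^2+v/T.\tag{8}$$

In particular, $\mathbb E\|d_t\|^2\le v$ for all $t$.

Stage 1 has expected regret zero. It ends with $d=(X,0)$, where $X$ has mean zero and converges in law to $X_\infty\sim\mathcal N(0,v/4)$.

In Stage 2, the reference arrives exactly on the line. The learner's rescaled signed distance from the line starts at $X+Cn_0$. It is shrunk toward zero by $C\sum Z_t/q$, which tends to $1$ in $L^2$. The first coordinate of $d$ therefore becomes $X+\min\{2,(-X)_+\}$, up to an error that vanishes in $L^2$. Its mean tends to

$$a_0=\mathbb E\min\{2,(-X_\infty)_+\}>0 .$$

In Stage 3, let $\theta_j$ and $\sigma_j$ be the angle and sign of step $j$. Just before that step, write $d=a_je(\theta_j)+b_jx(\theta_j)$. The turn leaves $a_j$ unchanged and replaces $b_j$ by some $b_j'$ with $|b_j'|\le|b_j|$. It lowers $\mathbb E\|d\|^2$ by

$$q\,\mathbb E\big[b_j^2-(|b_j|-C/q)_+^2\big]\ge2C\,\mathbb E|b_j|-C^2/q .$$

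By (8), these decreases sum to at most $v$. Hence $\sum_j\mathbb E|b_j|\le\sqrt T/q$.

A drive adds noise of mean zero, so $\mathbb Ea_{j+1}=\mathbb E[a_j\cos\Delta\pm b_j'\sin\Delta]$. Uniformly in $j$, this gives

$$|\mathbb Ea_j-a_0|\le T\Delta^2\sqrt v+\Delta\sqrt T/q+o(1)=O(1/K)+o(1).$$

The drive of step $j$ has regret $\xi^2\sigma_j(a_j\cos\theta_j+b_j'\sin\theta_j)$. Over a sweep, the average of $\sigma_j\cos\theta_j$ tends to $\frac2\pi(\sqrt2-1)>0$. There are $\Theta(T)$ steps, and the terms containing $b'_j$ total $O(\sqrt T)$ in expectation. For large $K$, the drives therefore have total expected regret at least $c\,\xi^2T$, where $c>0$ does not depend on $\xi$.

**The actual learner.** For large $T$, it agrees with the idealized learner unless $\max_t\xi\|d_t\|\ge1/4$. By (8), $\|d_t\|^2+v(T+1-t)/T$ is a non-negative supermartingale. So this event has probability at most $16v\xi^2$.

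By the Cauchy–Schwarz inequality, the expected regret of each drive changes by at most $\xi(16Bv\xi^2+4v\xi^2)=O(\xi^3)$. Turns contribute non-negative regret, and Stage 2 contributes at least $-O(\sqrt T)$. Thus

$$R_T\ge\big(c\,\xi^2-O(\xi^3)\big)T-O(\sqrt T),$$

which is $\Omega(T)$ for small $\xi$. □
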